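# Gaussian Imagination without Optimism

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an agent that computes with a Gaussian prior and a Gaussian likelihood while receiving rewards in $[0,1]$. Liu, Devraj, Van Roy, and Xu bound its Bayesian regret in a Bernoulli bandit through its Gaussian information ratio. Their bound assumes optimism relative to the true prior and a Gaussian learning target, and it pays for the KL-divergence between the true and imagined priors. We remove both assumptions and the divergence. If the imagined noise variance exceeds $1/4$, then in every environment with $K$ actions, regret over $T$ timesteps is at most a constant multiple of the Gaussian information-theoretic bound plus $O(\sqrt{KT})$. The constants depend only on the agent's model, and the multiple tends to one as the model becomes diffuse. The threshold $1/4$ cannot be lowered. We also show that the worst-case regret of Gaussian information-directed sampling, like that of Gaussian Thompson sampling, is of order $\sqrt{KT\ln K}$.

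## 1 Introduction

Gauss justified least squares twice. In 1809 he derived it from a flat prior and normally distributed errors. In the 1820s he dropped normality and showed that conditions on means and variances suffice. The procedure was unchanged, but its user no longer had to believe the model behind it. This paper seeks a justification of the second kind for bandit agents that compute with Gaussian distributions.

Liu et al. (2022) call this practice *Gaussian imagination*. Their main theorem concerns any agent with a bounded information ratio in an imagined Gaussian bandit, and bounds its Bayesian regret in a Bernoulli bandit. It assumes that the imagined optimal reward is on average at least the true one. They verify this optimism for independent beta priors, a diagonal imagined covariance, a large enough imagined mean, and an imagined noise variance $\sigma^2\ge3$. Their bound also contains a KL-divergence that is infinite unless the true prior has a density. For Thompson sampling and information-directed sampling it is $O(K\sqrt{T\ln T})$, and they ask whether the gap to the optimal rate $\sqrt{KT}$ is real.

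We establish three results.

1. If $\sigma^2>1/4$, a bounded Gaussian information ratio yields a regret bound in every fixed environment, for any learning target and any imagined prior, correlated or not (Theorem 1).
2. If $\sigma^2<1/4$, this fails by a power of $T$, even when the true prior is uniform (Theorem 2).
3. Gaussian Thompson sampling and Gaussian information-directed sampling have regret $O(\sqrt{KT\ln K})$, and both attain this order in a Bernoulli bandit (Theorems 3 and 4). Thus, in the worst case, exactly $\sqrt{\ln K}$ of the $\sqrt{K\ln T}$ gap is real.

Earlier frequentist guarantees based on information ratios change the ratio, and with it the agent. Kirschner and Krause (2018) use confidence bounds, Xu and Zeevi (2023) optimize over beliefs, and Neu et al. (2024) tilt the posterior toward optimistic models. With one parameter per action, the bound of Neu et al. is of order $K\sqrt{T\ln T}$. Zhu et al. (2026) study diffuse Gaussian priors that are correctly specified. We keep the ordinary posterior and allow it to be misspecified. To our knowledge, Theorem 3 is the first near-minimax frequentist bound for an unmodified Bayesian information-directed sampling agent.

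For Thompson sampling with independent standard Gaussian priors and $\sigma=1$, the rate $\sqrt{KT\ln K}$ and a matching lower bound are due to Agrawal and Goyal (2017). For that agent, we add correlated priors and the range $\sigma^2>1/4$. The rate $\sqrt{KT}$ is attained by other algorithms (Audibert and Bubeck, 2009; Jin et al., 2021). Fan and Glynn (2021) showed that understating the noise variance can harm optimized algorithms.

Our analysis rests on one observation. An agent that imagines little regret can badly underestimate the optimal reward only if the rewards of the optimal action have deviated far below their mean. When $\sigma^2>1/4$, such deviations are rarer in reality than in the agent's imagination. Related uses of Gaussian tails appear in analyses of expected improvement (Bull, 2011), and our treatment of underestimation adapts the peeling argument of Audibert and Bubeck (2009). From Liu et al. (2022) we take the notion of imaginary regret and the use of the fact that Gaussian information gain ignores observed rewards (see also Srinivas et al., 2010).

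## 2 Bandit Environments

### 2.1 Formulation

There are $K\ge2$ actions. The *real environment* $\mathcal E$ is a random probability measure on $[0,1]^K$. Given $\mathcal E$, the reward vectors $R_1,R_2,\dots$ are i.i.d. with law $\mathcal E$ and mean $\theta$. At time $t\ge0$ the agent has seen a history $H_t$, draws $A_t$ from $\pi_t=\pi(\cdot\mid H_t)$, and observes $R_{t+1,A_t}$. With $R_*=\max_a\theta_a$, its regret is
$$\mathcal R(T)=\mathbb E\sum_{t=0}^{T-1}(R_*-\theta_{A_t}).$$
The environment may be deterministic, so a bound for all real environments is a frequentist bound. Let $\mathcal H$ be the set of histories with rewards in $[0,1]$. For Bernoulli bandits, binary histories suffice throughout.

In the *imaginary environment*, $\tilde\theta\sim\mathcal N(\mu_0,\Sigma_0)$ with $\Sigma_0$ positive definite, and action $a$ yields $\tilde R_{t+1,a}\sim\mathcal N(\tilde\theta_a,\sigma^2)$. Let $N_{t,a}$ count the selections of $a$ before time $t$, and let $\Lambda_t=\mathrm{diag}(N_t)$. Applied to the real history, this model gives the posterior $\mathcal N(\mu_t,\Sigma_t)$, where
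$$\Sigma_t^{-1}=\Sigma_0^{-1}+\sigma^{-2}\Lambda_t,\qquad \Sigma_t^{-1}\mu_t=\Sigma_0^{-1}\mu_0+\sigma^{-2}\sum_{i<t}\mathbf 1_{A_i}R_{i+1,A_i}.\tag{1}$$
We write $\tilde{\mathbb E}_t,\tilde{\mathbb P}_t,\tilde{\mathbb I}_t$ for expectation, probability, and mutual information in the imaginary model given this history.

Set $v=\max_a\Sigma_{0,a,a}$ and $V=\sigma^2+v$. Discarding observations of the other actions can only increase variance, so
$$\Sigma_{t,a,a}\le\left(1/v+N_{t,a}/\sigma^2\right)^{-1}\le V/(N_{t,a}+1).\tag{2}$$

### 2.2 Information Ratio

Define
$$M_t=\tilde{\mathbb E}_t\big[\max_a\tilde\theta_a\big],\qquad\Delta_{t,a}=M_t-\mu_{t,a}>0,\qquad\Delta_t=\sum_a\pi_t(a)\Delta_{t,a}.$$
We call $\Delta_t$ the *imaginary regret*.

A *learning target* $\chi$ is a random variable in the imaginary model that, given $\tilde\theta$, is independent of the reward noise and the agent's randomization. Let $g^\chi_{t,a}=\tilde{\mathbb I}_t(\chi;\tilde R_{t+1,a})$. By the data-processing inequality,
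$$g^\chi_{t,a}\le g_{t,a}:=g^{\tilde\theta}_{t,a}=\tfrac12\ln\left(1+\Sigma_{t,a,a}/\sigma^2\right).$$
Since $x/(1+x)\le\ln(1+x)\le x$,
$$\Sigma_{t,a,a}/(2V)\le g_{t,a}\le\Sigma_{t,a,a}/(2\sigma^2).\tag{3}$$

For a tolerance $\epsilon\ge0$, the *information ratio* $\Gamma_{\chi,\epsilon}$ is the least constant such that, for all histories in $\mathcal H$,
$$(\Delta_t-\epsilon)_+^2\le\Gamma_{\chi,\epsilon}\sum_a\pi_t(a)g^\chi_{t,a}.$$
It is at most the ratio $\tilde\Gamma_{\chi,\epsilon}$ of Liu et al. (2022), which ranges over all real-valued histories. We consider only finite ratios.

### 2.3 Regret Bound

Our baseline is Theorem 2 of Liu et al. (2022). It assumes Bernoulli rewards, joint Gaussianity of $(\chi,\tilde\theta)$, and
$$\mathbb E[M_t]\ge\mathbb E[R_*]\quad\text{for all }t.\tag{Optimism}$$
It states that
$$\mathcal R(T)\le\sqrt{\mathbb I(\chi;\tilde\theta)\,\tilde\Gamma_{\chi,\epsilon}T}+\epsilon T+\gamma_0\sqrt{2\,\mathbf d_{\rm KL}\,T},\tag{4}$$
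where $\mathbf d_{\rm KL}$ is the divergence of the law of $\theta$ from that of $\tilde\theta$, and $\gamma_0\ge1$ is the supremum of $\mu_{t,a}$ over actions and histories.

To cover all targets, let
$$J_\chi(T)=\frac K2\ln\left(1+\frac{vT}{K\sigma^2}\right).$$
When $(\chi,\tilde\theta)$ is jointly Gaussian, replace this by its minimum with $\mathbb I(\chi;\tilde\theta)$. Define
$$B(T)=\sqrt{J_\chi(T)\,\Gamma_{\chi,\epsilon}T}+\epsilon T.$$
For Gaussian targets, $B(T)$ is at most the sum of the first two terms of (4).

## 3 Gaussian Imagination

### 3.1 Measuring Diffuseness

Under the imagined prior, the law of $\tilde\theta_a$ given that the other coordinates equal those of $x$ is $\mathcal N(m_a(x),\tau_a^2)$, where
$$\tau_a^2=\frac1{(\Sigma_0^{-1})_{aa}},\qquad m_a(x)=\mu_{0,a}-\tau_a^2\sum_{a'\ne a}(\Sigma_0^{-1})_{aa'}(x_{a'}-\mu_{0,a'}).$$
Let $\gamma_a$ be the supremum of $|m_a(\mu_t)-y|$ over histories in $\mathcal H$ and $y\in[0,1]$. Define
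$$\gamma=\max_a\gamma_a,\qquad\zeta=\max_a\gamma_a/\tau_a.$$
Thus $\zeta$ measures, in standard deviations, how far a feasible mean can lie from the prior's prediction. Neither quantity involves the real environment.

Let $\psi(z)=\mathbb E(Z-z)_+$ for a standard Gaussian $Z$. This function is decreasing, and $\psi(z)\le e^{-z^2/2}$ for $z\ge0$. Define
$$F_r(z)=\exp\left(-\frac{2\sigma^2(z-\zeta)_+^2}{r^2}\right),\qquad\kappa=\inf_{r>1}\frac{4r^2}{r-1}\int_0^\infty\frac{F_r(z)}{\psi(z)}\,dz.$$

### 3.2 Main Theorem

**Theorem 1.** *Consider any imagined prior, agent, learning target, tolerance, and horizon $T\ge1$.*

*(a) If $\sigma^2>1/4$, then $\gamma$, $\zeta$, and $\kappa$ are finite, and in every real environment*
$$\mathcal R(T)\le(1+\kappa)\,B(T)+(2+\gamma+\sigma\zeta)\sqrt{KT}.$$

*(b) If (Optimism) holds, the inequality holds for every $\sigma>0$ with $\kappa$ replaced by $0$.*

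The proof is in Section 5. As an example, take $\mu_0\in[0,1]^K$, $\Sigma_0=\sigma^2I$, and $\sigma\ge2$. Then $\gamma\le1$ and $\zeta\le1/\sigma$, so Lemma 1 below gives
$$\mathcal R(T)\le(1+C/\sigma)\,B(T)+4\sqrt{KT}$$
for a universal constant $C$.

For diffuse priors, replacing the divergence by $K$ loses nothing in order. If every $\tau_a\ge1$, Hadamard's inequality bounds the imagined prior density by $(2\pi)^{-K/2}$. The differential entropy of $\theta$ is at most zero, so $\mathbf d_{\rm KL}\ge\frac K2\ln2\pi$ for every true prior.

The last term of Theorem 1 bounds the cumulative prediction error, and any such bound must depend on $\sigma$. Take $\mu_0=\mathbf 1$, $\Sigma_0=I$, uniform $\theta$, and an agent that always selects action 1. Then $\sum_{t<T}\mathbb E[\mu_{t,A_t}-\theta_{A_t}]\to T/2$ as $\sigma\to\infty$. The proof of (4) bounds this sum by $\gamma_0\sqrt{2\mathbf d_{\rm KL}T}$, which here does not depend on $\sigma$. That step therefore cannot hold for all $\sigma$. We use neither it nor (4).

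### 3.3 Bounding $\kappa$, $\gamma$, and $\zeta$

The next two lemmas are proved in Appendix A.

**Lemma 1.** *If $\beta\ge1$, $r>1$, and $\beta r^2<4\sigma^2$, then $\int_0^\infty z^{\beta-1}F_r(z)\psi(z)^{-\beta}dz<\infty$. In particular, $\kappa<\infty$ when $\sigma^2>1/4$. If $\sigma\ge2$ and $\zeta\le1$, then $\kappa\le C(\zeta+1/\sigma)$ for a universal $C$.*

**Lemma 2.** *(i) The quantities $\gamma$ and $\zeta$ are finite. If $\Sigma_0$ is replaced by $\lambda\Sigma_0$, then $\gamma$ and $\zeta\sqrt\lambda$ are bounded uniformly in $\lambda>0$ and $\sigma$.*

*(ii) If $\mu_0\in[0,1]^K$ and $\Sigma_0^{-1}$ is strictly diagonally dominant, then $\gamma\le2$ and $\zeta\le2/\min_a\tau_a$.*

Hence $\kappa\to0$ for every correlation structure as the prior and the likelihood become diffuse.

### 3.4 Necessity of Diffuseness

The threshold on the noise variance cannot be lowered, however diffuse the prior.

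**Theorem 2.** *Let $K=2$, $\sigma^2<1/4$, and $1/2<\alpha<1-2\sigma^2$, and fix any $\mu_0$ and $\Sigma_0$. Let rewards be Bernoulli with $\theta$ uniform on $[0,1]^2$. For every sufficiently large $T$, there is an agent such that, with $\chi=\tilde\theta$ and $\epsilon=T^{-1/2}$,*
$$B(T)=O\big(\sqrt T\ln^{3/2}T\big)\qquad\text{and}\qquad\mathcal R(T)\ge T^\alpha.$$

The proof is in Appendix B.

The factor $1+\kappa$ cannot be dropped either. Take $K=2$, $\sigma=1$, $\Sigma_0=I$, $\mu_0=(-z,0)$ with $z\ge0$, and $\theta=(1,0)$, so that $\zeta=z+1$. An agent that always selects action 2 has regret $T$. Since $\mu_{t,2}\ge0$, its imaginary regret is at most $\psi(z)+\Sigma_{t,2,2}^{1/2}$. On histories containing action 1, which never occur, let it follow Thompson sampling. By (3) and Lemma 3 below, $\Gamma_{\tilde\theta,\psi(z)}$ is finite, so $B(T)=\psi(z)T+o(T)$. Any valid multiplier is therefore at least $1/\psi(\zeta-1)\ge e^{(\zeta-1)^2/2}$.

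## 4 Examples

### 4.1 Gaussian Thompson Sampling

Let $\tilde A_*=\arg\max_a\tilde\theta_a$. This agent selects $\pi_t(a)=\tilde{\mathbb P}_t(\tilde A_*=a)$, so
$$\Delta_t=\tilde{\mathbb E}_t\big[\tilde\theta_{\tilde A_*}-\mu_{t,\tilde A_*}\big].\tag{5}$$

### 4.2 Gaussian Information-Directed Sampling

As in Liu et al. (2022), this agent selects any $\pi_t$ minimizing $\Delta_t^2/g_t$, where $g_t=\sum_a\pi_t(a)g_{t,a}$. The partial derivatives of $2\ln\Delta_t-\ln g_t$ are $2\Delta_{t,a}/\Delta_t-g_{t,a}/g_t$, and their $\pi_t$-average is one. First-order optimality therefore gives
$$(2\Delta_{t,a}-\Delta_t)\,\Delta_t\ge\frac{\Delta_t^2}{g_t}\,g_{t,a},\quad\text{with equality if }\pi_t(a)>0.\tag{6}$$

### 4.3 Bounding the Information Ratio

The next lemma is a standard selection-bias argument (compare Russo and Zou, 2016).

**Lemma 3.** *Both agents satisfy $\Delta_t^2\le4V\ln K\cdot g_t$ after every history.*

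*Proof.* It suffices to treat Thompson sampling. If $Y\sim\mathcal N(0,s^2)$ and an event $E$ has probability $p$, Jensen's inequality gives $e^{\lambda\mathbb E[Y\mid E]}\le e^{\lambda^2s^2/2}/p$ for all $\lambda>0$. Hence $\mathbb E[Y\mid E]\le s\sqrt{2\ln(1/p)}$. By (5) and the Cauchy–Schwarz inequality,
$$\Delta_t^2\le\Big(\sum_a\pi_t(a)\sqrt{2\Sigma_{t,a,a}\ln(1/\pi_t(a))}\Big)^2\le2\ln K\sum_a\pi_t(a)\Sigma_{t,a,a}.$$
Now apply (3). ∎

### 4.4 Regret Bounds

Theorem 1 and Lemma 3 give regret $O(\sqrt{KT\ln K\ln T})$ for both agents. A finer count, in Appendix C, removes the factor $\ln T$.

**Theorem 3.** *Let $\sigma^2>1/4$. In every real environment and for all $T$, both agents satisfy*
$$\mathcal R(T)\le C\sqrt{KT\ln K},$$
*where $C$ depends only on $\sigma$ and on upper bounds for $\zeta$ and $v$.*

For $\mu_0=0$, $\Sigma_0=I$, and $\sigma=1$, we have $\zeta=v=1$, so $C$ is universal. Appendix D proves a matching lower bound.

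**Theorem 4.** *Let $\mu_0=0$, $\Sigma_0=I$, and $\sigma=1$. For all sufficiently large $K$ and all $T\ge K\ln K$, there is a Bernoulli bandit in which both agents satisfy $\mathcal R(T)\ge\sqrt{KT\ln K}/256$.*

Theorem 1 also covers the original agent of Russo and Van Roy (2018), whose target $\tilde A_*$ is not Gaussian. When centered predictive rewards are sub-Gaussian with variance proxy $V$, its ratio is at most $2KV$ (Russo and Van Roy, 2016, Corollary 1). For $\sigma^2>1/4$, its regret is therefore $O(K\sqrt{T\ln T})$ in every real environment.

## 5 Proof of Theorem 1

We condition on $\mathcal E$ until the last step and fix an optimal action, denoted by $*$.

We generate rewards from a table $X=(X_{a,n})$ of independent entries, where the $n$th selection of $a$ returns $X_{a,n}$. This preserves the law of the history (Lattimore and Szepesvári, 2020, Section 4.6). The agent's randomization is independent of $X$. Hence, for every $f_t(a)\ge0$ determined by $(H_t,X)$,
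$$\mathbb E\Big[\sum_a\pi_t(a)f_t(a)\,\Big|\,X\Big]=\mathbb E[f_t(A_t)\mid X].\tag{7}$$

Let $S_{a,n}=\sum_{i\le n}(\theta_a-X_{a,i})$ and $p_a=\sigma^2/\tau_a^2$. When $N_{t,a}=n$, row $a$ of (1) reads
$$\mu_{t,a}=\frac{p_am_a(\mu_t)+\sum_{i\le n}X_{a,i}}{n+p_a}.\tag{8}$$
Moreover, $p_a|m_a(\mu_t)-\theta_a|\le p_a\gamma_a\le\sigma\zeta\sqrt{p_a}$, and $n+p_a\ge2\sqrt{np_a}$. Consequently $|\mu_{t,a}-\theta_a|\le b_{a,n}$, where
$$b_{a,0}=\gamma,\qquad b_{a,n}=\frac{|S_{a,n}|}n+\frac{\sigma\zeta}{2\sqrt n}\quad(n\ge1).\tag{9}$$

### 5.1 Decomposing the Regret

Let $s_n=\sigma/\sqrt{n+p_*}$ and $q(u)=\min\{z\ge0:\psi(z)\le u\}$. For $\eta>0$, define the *shortfall*
$$D(\eta)=\sup_{n\ge0}\ s_n\Big(\zeta+\frac{s_nS_{*,n}}{\sigma^2}-q(\eta/s_n)\Big)_+.$$
It is nondecreasing in $\eta$ and is determined by $X$. Define the *prediction loss* $e_t=\sum_a\pi_t(a)|\mu_{t,a}-\theta_a|$.

**Lemma 4.** *On every sample path,*
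$$R_*-\sum_a\pi_t(a)\theta_a\le\Delta_t+D(2\Delta_t)+e_t,\tag{10}$$
$$-\max\{D(2\Delta_t),2e_t\}\le M_t-R_*\le\Delta_t+e_t.\tag{11}$$

*Proof.* Let $n=N_{t,*}$. We first show that
$$\Delta_{t,a}\le\eta\text{ for some }a\ne*\quad\Longrightarrow\quad R_*-M_t\le D(\eta).\tag{12}$$
The posterior variance of $\tilde\theta_*$ given all other coordinates is $1/(\Sigma_t^{-1})_{**}=s_n^2$. So $\tilde\theta_*-\tilde\theta_a$ has posterior variance at least $s_n^2$. The expected positive part of a Gaussian increases with its variance, and $\mu_{t,a}\le M_t$. Therefore
$$\eta\ge\Delta_{t,a}\ge\tilde{\mathbb E}_t(\tilde\theta_*-\tilde\theta_a)_+\ge s_n\psi\Big(\frac{\mu_{t,a}-\mu_{t,*}}{s_n}\Big)\ge s_n\psi\Big(\frac{M_t-\mu_{t,*}}{s_n}\Big).$$
Since $M_t\ge\mu_{t,*}$, this gives $M_t-\mu_{t,*}\ge s_nq(\eta/s_n)$. By (8),
$$R_*-\mu_{t,*}\le\frac{\sigma\zeta\sqrt{p_*}+S_{*,n}}{n+p_*}\le s_n\Big(\zeta+\frac{s_nS_{*,n}}{\sigma^2}\Big).$$
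Subtracting proves (12).

For $a\ne*$, write $R_*-\theta_a=(R_*-M_t)+\Delta_{t,a}+(\mu_{t,a}-\theta_a)$. The left side of (10) is then at most
$$(1-\pi_t(*))(R_*-M_t)_++\Delta_t+\sum_{a\ne*}\pi_t(a)|\mu_{t,a}-\theta_a|.$$

If $\pi_t(*)<1/2$, some $a\ne*$ has $\Delta_{t,a}\le2\Delta_t$, and (12) gives $(R_*-M_t)_+\le D(2\Delta_t)$.

If $\pi_t(*)\ge1/2$, then $(R_*-M_t)_+\le|\theta_*-\mu_{t,*}|\le2e_t$, and the first term of the display is at most $\pi_t(*)|\theta_*-\mu_{t,*}|$.

Both cases yield (10) and the lower bound in (11). The upper bound follows from $M_t=\Delta_t+\sum_a\pi_t(a)\mu_{t,a}$. ∎

### 5.2 Bounding the Imaginary Regret

The shortfall is correlated with the imaginary regret, so we need a bound on the latter that holds for each reward table separately.

**Lemma 5.** *Let $U$ be uniform on $\{0,\dots,T-1\}$ and independent of everything else. Then $\mathbb E[\Delta_U^2\mid X]\le(B(T)/T)^2$.*

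*Proof.* Fix a history with actions $a_0,\dots,a_{T-1}$, and let $Y_t$ be $\tilde\theta_{a_t}$ plus independent $\mathcal N(0,\sigma^2)$ noise.

Suppose first that $(\chi,\tilde\theta)$ is jointly Gaussian. The values of $Y_0,\dots,Y_{t-1}$ affect the conditional law of $(\chi,Y_t)$ only by a translation. Thus $g^\chi_{t,a_t}=\mathbb I(\chi;Y_t\mid Y_0,\dots,Y_{t-1})$, whatever rewards were observed. By the chain rule and data processing,
$$\sum_{t<T}g^\chi_{t,a_t}=\mathbb I(\chi;Y_0,\dots,Y_{T-1})\le\mathbb I(\chi;\tilde\theta).$$

For $\chi=\tilde\theta$, this sum equals $\frac12\ln\det(I+\sigma^{-2}\Lambda_T^{1/2}\Sigma_0\Lambda_T^{1/2})$. By the AM–GM inequality for eigenvalues, it is at most $\frac K2\ln(1+vT/(K\sigma^2))$. As $g^\chi_{t,a}\le g_{t,a}$, every target satisfies $\sum_{t<T}g^\chi_{t,A_t}\le J_\chi(T)$ on every path.

By (7), $\mathbb E[(\Delta_U-\epsilon)_+^2\mid X]\le\Gamma_{\chi,\epsilon}J_\chi(T)/T$. Minkowski's inequality completes the proof. ∎

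### 5.3 Bounding the Shortfall

**Lemma 6.** *For all $\eta>0$, $\mathbb E[D(\eta)]\le\kappa\eta/4$. If $\sigma^2>1/4$, there are $\beta>1$ and $C$, depending only on $\sigma$ and an upper bound for $\zeta$, such that $\|D(\eta)\|_\beta\le C\eta$ for all $\eta>0$.*

*Proof.* Fix $r>1$ and $\beta\ge1$. For $k\in\mathbb Z$, let block $k$ consist of those $n$ with $r^k\le\eta/s_n<r^{k+1}$. On this block,
$$s_n\le\eta r^{-k},\qquad n\le\sigma^2r^{2k+2}/\eta^2,\qquad q(\eta/s_n)\ge q_k:=q(r^{k+1}).$$
Let $W_k$ be the maximum of $(s_nS_{*,n}/\sigma^2)_+$ over the block, or zero if the block is empty.

Hoeffding's maximal inequality states that $\mathbb P(\max_{n\le m}S_{*,n}\ge y)\le e^{-2y^2/m}$ for $y>0$. With $y=w\sigma^2r^k/\eta$, it gives $\mathbb P(W_k>w)\le e^{-2\sigma^2w^2/r^2}$. Hence $\mathbb P(\zeta+W_k>z)\le F_r(z)$.

Bounding the supremum over blocks by a sum,
$$\mathbb E[D(\eta)^\beta]\le\eta^\beta\sum_kr^{-k\beta}\,\mathbb E(\zeta+W_k-q_k)_+^\beta\le\eta^\beta\int_0^\infty\beta z^{\beta-1}F_r(z)\sum_kr^{-k\beta}\mathbf 1\{z\ge q_k\}\,dz.$$
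For $z\ge0$, the condition $z\ge q_k$ is equivalent to $r^{-k}\le r/\psi(z)$. Summing the geometric series,
$$\mathbb E[D(\eta)^\beta]\le\eta^\beta\,\frac{r^{2\beta}}{r^\beta-1}\int_0^\infty\frac{\beta z^{\beta-1}F_r(z)}{\psi(z)^\beta}\,dz.$$
For the first claim, take $\beta=1$ and minimize over $r$. For the second, choose $\beta,r>1$ with $\beta r^2<4\sigma^2$ and apply Lemma 1. ∎

### 5.4 Bounding the Prediction Loss

Comparison with an integral shows that, for $\nu\ge0$,
$$\sum_{n\ge1}\min\{n^{-1/2},\nu n^{-3/2}\}\le4\sqrt\nu.\tag{13}$$

**Lemma 7.** *For every agent, $\sum_{t<T}\mathbb E[e_t]\le(2+\gamma+\sigma\zeta)\sqrt{KT}$.*

*Proof.* Write $N_a=N_{T,a}$ and $\nu_a=\mathbb E[N_a]$. By (7) and (9), the sum is at most $\mathbb E\sum_a\sum_{n<N_a}b_{a,n}$.

The terms with $n=0$ contribute at most $\gamma\min\{K,T\}\le\gamma\sqrt{KT}$. The terms $\sigma\zeta/(2\sqrt n)$ contribute at most $\sigma\zeta\sum_a\sqrt{N_a}\le\sigma\zeta\sqrt{KT}$.

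For the remaining terms, note that
$$S_{a,n\wedge N_a}=\sum_{t<T}\mathbf 1\{A_t=a,\,N_{t,a}<n\}(\theta_a-R_{t+1,a})$$
is a sum of martingale differences. Its second moment is thus at most $\mathbb E[n\wedge N_a]/4\le\min\{n,\nu_a\}/4$. Also, $\mathbb P(N_a>n)\le\min\{1,\nu_a/n\}$. By the Cauchy–Schwarz inequality,
$$\mathbb E\Big[\frac{|S_{a,n}|}n\mathbf 1\{N_a>n\}\Big]\le\tfrac12\min\{n^{-1/2},\nu_an^{-3/2}\}.$$
By (13), these terms sum to at most $2\sum_a\sqrt{\nu_a}\le2\sqrt{KT}$. ∎

### 5.5 Completing the Proof

Let $\eta=B(T)/T$. Lemma 5 gives $\mathbb E[\Delta_U]\le\eta$ and
$$\mathbb P(\Delta_U>x\mid X)\le\min\{1,\eta^2/x^2\}.$$
So, given $X$, $\Delta_U$ is stochastically dominated by $\eta/\sqrt u$ with $u$ uniform on $(0,1)$. Given $X$, the shortfall is a fixed nondecreasing function. By Lemma 6,
$$\mathbb E[D(2\Delta_U)]\le\int_0^1\mathbb E\big[D(2\eta/\sqrt u)\big]\,du\le\frac\kappa4\int_0^1\frac{2\eta}{\sqrt u}\,du=\kappa\eta.$$
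Sum (10) over $t$, apply Lemma 7, and average over $\mathcal E$. This proves the bound in (a), and Lemmas 1 and 2 give finiteness of the constants.

For (b), use $R_*-\sum_a\pi_t(a)\theta_a\le(R_*-M_t)+\Delta_t+e_t$ in place of (10). After averaging over $\mathcal E$, the first term has nonpositive expectation by (Optimism). Lemmas 5 and 7 bound the others. ∎

## 6 Conclusion

Once the imagined noise variance exceeds $1/4$, the largest variance of a reward in $[0,1]$, a bounded Gaussian information ratio controls regret in every environment.

Two questions remain. We do not settle the boundary case $\sigma^2=1/4$. Our constants are also large when $\Sigma_0$ is nearly singular, so the results do not capture the benefit of low-dimensional structure. The failures of linear Thompson sampling found by Hamidi and Bayati (2020) suggest that this regime needs further conditions.

## References

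- Agrawal, S. and Goyal, N. (2017). Near-optimal regret bounds for Thompson sampling. *Journal of the ACM*, 64(5).
- Audibert, J.-Y. and Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. *COLT*.
- Bubeck, S. and Liu, C.-Y. (2013). Prior-free and prior-dependent regret bounds for Thompson sampling. *NeurIPS*.
- Bull, A. D. (2011). Convergence rates of efficient global optimization algorithms. *JMLR*, 12.
- Fan, L. and Glynn, P. W. (2021). The fragility of optimized bandit algorithms. arXiv preprint.
- Hamidi, N. and Bayati, M. (2020). On frequentist regret of linear Thompson sampling. arXiv:2006.06790.
- Jin, T., Xu, P., Shi, J., Xiao, X., and Gu, Q. (2021). MOTS: Minimax optimal Thompson sampling. *ICML*.
- Kirschner, J. and Krause, A. (2018). Information directed sampling and bandits with heteroscedastic noise. *COLT*.
- Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.
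- Liu, Y., Devraj, A. M., Van Roy, B., and Xu, K. (2022). Gaussian imagination in bandit learning. arXiv:2201.01902.
- Neu, G., Papini, M., and Schwartz, L. (2024). Optimistic information-directed sampling. *COLT*.
- Russo, D. and Van Roy, B. (2016). An information-theoretic analysis of Thompson sampling. *JMLR*, 17.
- Russo, D. and Van Roy, B. (2018). Learning to optimize via information-directed sampling. *Operations Research*, 66(1).
- Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.
- Srinivas, N., Krause, A., Kakade, S., and Seeger, M. (2010). Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*.
- Xu, Y. and Zeevi, A. (2023). Bayesian design principles for frequentist sequential learning. *ICML*.
- Zhu, Y., Duchi, J. C., and Van Roy, B. (2026). Prior diffusiveness and regret in the linear-Gaussian bandit. arXiv:2601.02022.

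## Appendix A. Bounding the Constants: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* For $z\ge0$,
$$\psi(z)\ge\mathbb P(z+1<Z<z+2)\ge(2\pi)^{-1/2}e^{-(z+2)^2/2}.$$
For large $z$, the integrand is therefore at most $\exp\big((\beta/2-2\sigma^2/r^2)z^2+O(z)\big)$, which is integrable.

For the last claim, take $r=2$, split the integral at $\zeta$, and substitute $z=\zeta+y/\sigma$:
$$\kappa\le\frac{16\zeta}{\psi(1)}+\frac{16}\sigma\int_0^\infty\frac{e^{-y^2/2}}{\psi(1+y/2)}\,dy.$$
This integral is finite by the same lower bound on $\psi$. ∎

*Proof of Lemma 2.* Let $\bar r\in[0,1]^K$ be the vector of empirical means, with zeros for unselected actions.

(i) The vector $\mu_t$ minimizes $\|x-\mu_0\|^2_{\Sigma_0^{-1}}+\sigma^{-2}\sum_aN_{t,a}(x_a-\bar r_a)^2$. Comparing with $x=\bar r$ gives
$$\|\mu_t-\mu_0\|_{\Sigma_0^{-1}}\le\max_{y\in[0,1]^K}\|y-\mu_0\|_{\Sigma_0^{-1}}.$$
Neither this bounded ellipsoid nor the affine maps $m_a$ depend on $\sigma$ or on the scale $\lambda$. Each $\tau_a$ scales by $\sqrt\lambda$.

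(ii) Let $P=\sigma^2\Sigma_0^{-1}$ and $x=\mu_t-\mu_0$, so that $(P+\Lambda_t)x=\Lambda_t(\bar r-\mu_0)$. At a coordinate maximizing $|x_a|$,
$$\Big(N_{t,a}+P_{aa}-\sum_{a'\ne a}|P_{aa'}|\Big)|x_a|\le N_{t,a}.$$
Hence $\|x\|_\infty\le1$. Diagonal dominance then gives $|m_a(\mu_t)-\mu_{0,a}|\le1$ for every $a$, so $\gamma_a\le2$. ∎

## Appendix B. The Variance Threshold: Proof of Theorem 2

Let $\mathrm{kl}(u)=2u^2+O(u^4)$ be the divergence of Bernoulli$(1/2-u)$ from Bernoulli$(1/2)$. Since $2\sigma^2<1-\alpha$, we can fix $u\in(0,1/2)$ and $\delta\in(0,u/6)$ such that
$$\rho:=\frac{\sigma^2\,\mathrm{kl}(u)}{(u-6\delta)^2}<1-\alpha.$$
Set $n=\lceil\sigma^2\ln T/(u-6\delta)^2\rceil$.

**The agent.** It selects action 1 for $n$ timesteps and then action 2 for $n^2$ timesteps. Afterwards it selects action 2 if $\Delta_{t,2}\le\epsilon$, and follows Thompson sampling otherwise.

During the first $n+n^2$ timesteps, $\Delta_t=O(1)$, because $\mu_t$ is bounded and $\Sigma_t\preceq\Sigma_0$. Also $\Sigma_{t,a,a}\ge\sigma^2/(p_a+2n^2)$, so $1/g_{t,a}=O(n^2)$. At later times, either $(\Delta_t-\epsilon)_+=0$ or Lemma 3 applies. Thus $\Gamma_{\tilde\theta,\epsilon}=O(\ln^2T)$, which gives the bound on $B(T)$.

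**An unfavorable event.** Consider the following three conditions.

1. $\theta_1\in[\frac12-\delta,\frac12]$ and $\theta_2\in[\frac12-3\delta,\frac12-2\delta]$.
2. The first $n$ rewards of action 1 average at most $\frac12-u$.
3. For every $m\ge n^2$, the first $m$ rewards of action 2 average at least $\frac12-4\delta$.

The first has probability $\delta^2$. Given any such $\theta$, the other two are independent. The second has probability at least $e^{-n\,\mathrm{kl}(u)-o(n)}$, by monotonicity in $\theta_1$ and Stirling's formula. The third has probability $1-o(1)$, by Hoeffding's inequality and a union bound. All three therefore hold with probability at least $T^{-\rho-o(1)}$.

On this event, suppose $N_{t,1}=n$ and $N_{t,2}\ge n^2$. By (8), each posterior mean is within $O(1/n)$ of the empirical mean, so $\mu_{t,2}-\mu_{t,1}\ge u-5\delta$ for large $T$. By (2), the posterior standard deviation $s$ of $\tilde\theta_1-\tilde\theta_2$ is at most $\sigma(n^{-1/2}+n^{-1})\le1$. Hence, for large $T$,
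$$\Delta_{t,2}=s\,\psi\Big(\frac{\mu_{t,2}-\mu_{t,1}}s\Big)\le e^{-(u-5\delta)^2/(2s^2)}\le e^{-n(u-6\delta)^2/(2\sigma^2)}\le\epsilon.$$
By induction, the agent never returns to action 1. Therefore $\mathcal R(T)\ge\delta(T-n)T^{-\rho-o(1)}\ge T^\alpha$ for large $T$. ∎

## Appendix C. Example Regret Bounds: Proof of Theorem 3

We keep the setting of Section 5. Constants $C$ depend only on the quantities named in the theorem; note that $\gamma\le\zeta\sqrt v$.

Let $L(x)$ count the times $t<T$ with $x<\Delta_t\le2x$. We will show that, with $G=CK\ln K$,
$$\mathbb E\big[(x+D(4x))\,L(x)\big]\le G/x\quad\text{for all }x>0.\tag{14}$$
This suffices. Indeed, with $\eta=\sqrt{G/T}$ and $x_k=2^k\eta$,
$$\sum_{t<T}\big(\Delta_t+D(2\Delta_t)\big)\le T\big(\eta+D(2\eta)\big)+2\sum_{k\ge0}\big(x_k+D(4x_k)\big)L(x_k).$$
By Lemma 6 and (14), the expectation is at most $(5+\kappa/2)\sqrt{GT}$. The theorem then follows from (10) and Lemma 7.

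### C.1 Thompson Sampling

We use a confidence-width decomposition, as in Bubeck and Liu (2013). Set
$$u_n=\sqrt{\frac V{n+1}},\qquad y_n=\frac{4u_n}x,\qquad w_n=u_n\sqrt{2\ln_+(Ky_n)},$$
where $\ln_+=\max\{\ln,0\}$. If $N_{t,a}=n$, then (2) gives
$$\tilde{\mathbb E}_t(\tilde\theta_a-\mu_{t,a}-w_n)_+\le u_n\psi(w_n/u_n)\le x/(4K).$$
Let $\bar w_n=w_n\mathbf 1\{w_n>x/4\}$. By (5),
$$\Delta_t\le\frac x4+\sum_a\pi_t(a)w_{N_{t,a}}\le\frac x2+\sum_a\pi_t(a)\bar w_{N_{t,a}}.$$
Each pair $(a,n)$ occurs at most once as $(A_t,N_{t,A_t})$. So (7) gives $\mathbb E[L(x)\mid X]\le(2K/x)\sum_n\bar w_n$.

If $w_n>x/4$, then $2y_n^2\ln K>1$. For $y_n\ge1$ this holds because $2\ln K>1$, and for $y_n<1$ because $\ln_+(Ky_n)\le\ln K$. Thus $n+1<n_0:=32V\ln K/x^2$. Using $\ln_+(Ky)\le\ln K+y$,
$$\sum_n\bar w_n\le\frac x4\sum_{1\le j\le n_0}\Big[(n_0/j)^{1/2}+\sqrt2\,(n_0/j)^{3/4}\Big]\le2xn_0.$$
Hence $\mathbb E[L(x)\mid X]\le128VK\ln K/x^2$. Since $D(4x)$ is determined by $X$ and has mean at most $\kappa x$, (14) follows.

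### C.2 Information-Directed Sampling

Let $\xi_{a,n}=(b_{a,n}-x)_+$, $\Xi=\sum_{a,n}\xi_{a,n}$, and $w=D(4x)+5x$. All are determined by $X$.

By (9) and Hoeffding's inequality, $\|b_{a,n}\|_k\le C_k/\sqrt{n+1}$ for every $k\ge1$. Since $(b-x)_+\le\min\{b,b^3/x^2\}$, Minkowski's inequality and (13) give
$$\|\Xi\|_k\le C_kK/x.\tag{15}$$

**Times with large prediction loss.** If $e_t>2x$, then $\sum_a\pi_t(a)\xi_{a,N_{t,a}}>x$. By (7), the expected number of such times given $X$ is at most $\Xi/x$.

**The remaining times.** Call $t<T$ *regular* if $x<\Delta_t\le2x$ and $e_t\le2x$. At a regular time, (11) gives $|M_t-R_*|\le D(4x)+4x$. With $d_a=R_*-\theta_a$, it follows that
$$|\Delta_{t,a}-d_a|\le w+\xi_{a,N_{t,a}}.\tag{16}$$

Call a regular time *marked* if $\Delta_{t,A_t}\ge\frac34\Delta_t$. Actions with $\Delta_{t,a}<\frac34\Delta_t$ contribute at most $\frac34\Delta_t$ to the average $\Delta_t$. At a regular time, the other actions therefore contribute at least $x/4$. By (7),
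$$\mathbb E[\#\text{regular times}\mid X]\le\frac4x\,\mathbb E\Big[\sum_{t\text{ marked}}\Delta_{t,A_t}\,\Big|\,X\Big].\tag{17}$$

Consider a marked time at which $a$ is selected for the $j$th time, and put $y=\Delta_{t,a}$. Then $2y-\Delta_t\ge2y/3$. The equality in (6), together with Lemma 3, (2), and (3), gives $\frac23y\Delta_t\le2V^2\ln K/(\sigma^2j)$. Hence
$$\frac{3x}4\le y\le\frac Q{jx},\qquad Q:=\frac{3V^2\ln K}{\sigma^2}.\tag{18}$$

Marked times with $y\le2\xi_{a,j-1}$ contribute at most $2\Xi$ to the sum in (17). At the other marked times, (16) gives $\frac23(d_a-w)\le y\le2(d_a+w)$. We bound their contribution for each action $a$.

- If $d_a\ge2w$, then $d_a/3\le y\le3d_a$. By (18), $j\le3Q/(d_ax)$, so the contribution is at most $9Q/x$.
- If $d_a<2w$, then $y\le6w$. By (18), $j\le4Q/(3x^2)$, so the contribution is at most
$$\int_0^{4Q/(3x^2)}\min\Big\{6w,\frac Q{jx}\Big\}\,dj=\frac Qx\Big(1+\ln\frac{8w}x\Big).$$

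Both are at most $(Q/x)(9+\ln(w/x))$. Combining these bounds,
$$\mathbb E[L(x)\mid X]\le\frac{9\,\Xi}x+\frac{4KQ}{x^2}\Big(9+\ln\frac wx\Big).$$

Multiply by $w\ge x+D(4x)$ and take expectations. Lemma 6 gives $\|w/x\|_\beta\le C$ for some $\beta>1$. Hölder's inequality and (15) then give $\mathbb E[w\,\Xi]/x\le CK/x$. The same moment bound gives $\mathbb E[w(9+\ln(w/x))]\le Cx$. This proves (14). ∎

## Appendix D. A Matching Lower Bound: Proof of Theorem 4

The instance is a Bernoulli version of the one Agrawal and Goyal (2017) use for Thompson sampling. Let $\ell=\sqrt{K\ln K/(4T)}$, $\theta_1=\ell/16$, and $\theta_a=0$ for $a\ne1$.

Running averages of the rewards of action 1 form a nonnegative reverse martingale. By Doob's inequality, with probability at least $1/2$ none exceeds $\ell/8$. Fix a reward table with this property. Then $0\le\mu_{t,1}\le\ell/8$ and $\mu_{t,a}=0$ for $a\ne1$. The posterior coordinates are independent, with variances $1/(N_{t,a}+1)$.

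At any $t<T$, fewer than $K/3$ actions have $N_{t,a}>3T/K$. For large $K$, at least $K/2$ suboptimal actions thus have $N_{t,a}+1\le4T/K$. For each of them,
$$\tilde{\mathbb P}_t(\tilde\theta_a>\ell)\ge\mathbb P\big(Z>\sqrt{\ln K}\big)\ge K^{-2/3}.$$
Hence $\tilde{\mathbb P}_t(\max_{a\ne1}\tilde\theta_a>\ell)\ge1/2$ for large $K$.

**Thompson sampling.** Independently of that event, $\tilde\theta_1\le\mu_{t,1}$ with probability $1/2$. So $\pi_t(1)\le3/4$ for all $t<T$.

**Information-directed sampling.** Jensen's inequality in $\tilde\theta_1$ gives $M_t\ge\tilde{\mathbb E}_t(\max_{a\ne1}\tilde\theta_a)_+\ge\ell/2$. Therefore every $\Delta_{t,a}$, and also $\Delta_t$, lies in $[\frac34M_t,M_t]$. If $\pi_t(1)>0$, then (6) gives, for every $a$,
$$\frac{g_{t,a}}{g_{t,1}}\le\frac{2\Delta_{t,a}-\Delta_t}{2\Delta_{t,1}-\Delta_t}\le\frac52.$$
Here $g_{t,a}\ge1/(2(N_{t,a}+2))$ and $g_{t,1}\le1/(2(N_{t,1}+1))$. Choosing $a$ with $N_{t,a}+1\le4T/K$ gives $N_{t,1}+1\le13T/K$. So action 1 is selected at most $13T/K\le3T/4$ times.

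For either agent and every such table, the expected number of suboptimal selections is at least $T/4$. Thus
$$\mathcal R(T)\ge\frac12\cdot\frac T4\cdot\frac\ell{16}=\frac{\sqrt{KT\ln K}}{256}.\qquad∎$$
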